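# Asymptotic Performance Analysis of Neural Subspace Algorithms Without Eigenvalue Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The known asymptotic covariances of the SGA, GHA, WSA and OFA eigenvector estimators become infinite when two eigenvalues merge. We determine the limiting distribution of these four algorithms when the eigenvalue gaps may be zero, or may tend to zero with the constant step size $\gamma$ at arbitrary and different rates. We assume fixed dimension, independent Gaussian data with a nonsingular limiting covariance, a local initialization, times $\gamma^{-2}\ll t\le\exp(\gamma^{-1/10})$, and the usual stability conditions for OFA.

Eigenvalues within $O(\gamma)$ of each other form clusters. Inside a cluster, the estimated basis follows the invariant law of an explicit diffusion. Between clusters, the errors are Gaussian and independent of these bases, with one closed-form covariance for all four algorithms. All moments converge once an event of probability at most $\exp(-\gamma^{-1/10})$ is removed.

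It follows that an eigenvector estimator is consistent if and only if the distance from its eigenvalue to the others is much larger than $\gamma$, and that the classical mean square error formula holds throughout this range. Below the threshold, we give closed-form errors for pairs of eigenvalues (all four algorithms) and for clusters of any size (GHA, OFA and equal-gain SGA).

## 1 Introduction

Hebbian learning rules estimate several eigenvectors of a covariance matrix without orthonormalizing the iterates. Delmas and Alberge [1, Theorem 2] computed the asymptotic covariance of four such rules for a small constant step size $\gamma$. They assumed fixed, distinct eigenvalues. They also took for granted the boundedness needed by the Gaussian approximation theorem of [6], and postulated the convergence of moments. Their variances are of order $\gamma/\delta$, where $\delta$ is an eigenvalue gap. This leaves open how small $\delta$ may be, and what replaces the Gaussian law when $\delta$ is too small.

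Later distributional results concern mostly the orthonormalized Oja iteration, and still require a gap [7], [8], [9]. The closest is that of Xu and Li [9], which treats a principal subspace in high dimension, with sub-Gaussian data and a random start. In fixed dimension, its Gaussian approximation requires $\gamma/\delta^3\to0$. Liu and Liu [10] approximate the SGA algorithm by a diffusion over $O(1/\gamma)$ steps, and prove long-time convergence of that diffusion in dimension two. General steady-state approximations such as [11] describe fluctuations around a single equilibrium. The gap-free analyses [12], [13] give error bounds, not distributions. For batch estimation, by contrast, both repeated and merging eigenvalues have been treated [14], [15].

The aim of this paper is to remove the separation assumption from [1, Theorem 2], for all four algorithms and all their admissible parameters. The required boundedness and the convergence of moments are proved along the way, on an event of overwhelming probability.

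Three ideas come from earlier work. A noisy recursion diffuses along a manifold of equilibria on the time scale $\gamma^{-2}$ [16], [17]. Weighted traces are Lyapunov functions for flows that sort eigenvalues [18]. Noise drives a recursion away from unstable points [19]. Here the equilibria degenerate as $\gamma\to0$, and there can be as many time scales as gaps. The main new step is an induction on the gaps that gives moment bounds at all these scales together.

Section 2 recalls the algorithms. Section 3 states the two theorems and derives their consequences. Section 4 works out two examples. The proofs of the theorems are in the Appendices.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $M_{\rm off}$ is the off-diagonal part of a matrix $M$. A *sign matrix* is diagonal with entries $\pm1$. We write $\mathrm E_t$ for expectation given the state and the past at time $t$, and $\Delta F$ for the increment of $F$ in one step. The constants $c,C>0$ do not depend on $\gamma$ or $t$. The relation $a\sim b$ means $a/b\to1$.

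## 2 Review of the algorithms under study

### 2.1 General structure

Let $x_t$ be independent $\mathcal N(0,R)$ vectors in $\mathbb R^n$, and let $1\le r<n$. Each algorithm updates an $n\times r$ matrix $W=(w_1,\dots,w_r)$ by

$$W_{t+1}=W_t+\gamma f(W_t,x_tx_t^T).\tag{2.1}$$

The field $f=(f_1,\dots,f_r)$ is affine in its second argument $X$. For an orthogonal matrix $O$ and a sign matrix $J$, it satisfies

$$f(OW,OXO^T)=Of(W,X),\qquad f(WJ,X)=f(W,X)J.\tag{2.2}$$

We may therefore take $R=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$, with the unit vectors $v_1,\dots,v_n$ as eigenvectors. Put

$$P_k=\sum_{i\le k}v_iv_i^T,\qquad \delta_{ij}=|\lambda_i-\lambda_j|,\qquad \delta_k=\delta_{k,k+1}.$$

### 2.2 Dominant invariant subspace algorithms

Here $\lambda_1\ge\dots\ge\lambda_n$, and we set $\varepsilon=1$. The *Stochastic Gradient Ascent* algorithm [2], the *Generalized Hebbian Algorithm* [3] and the *Weighted Subspace Algorithm* [4] have the fields

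$$\begin{aligned}
\text{SGA:}\quad f_k&=\alpha_k\Big[I-w_kw_k^T-\sum_{i<k}\big(1+\tfrac{\alpha_i}{\alpha_k}\big)w_iw_i^T\Big]Xw_k,&&\alpha_1=1,\ \alpha_i>0,\\
\text{GHA:}\quad f_k&=\Big[I-\sum_{i\le k}w_iw_i^T\Big]Xw_k,\\
\text{WSA:}\quad f_k&=\Big[I-\sum_{i\le r}\tfrac{\beta_k}{\beta_i}w_iw_i^T\Big]Xw_k,&&0<\beta_1<\dots<\beta_r.
\end{aligned}$$

### 2.3 Minorant invariant subspace algorithm

For the *Optimal Fitting Analyzer* [5], [2], we reverse the numbering of [1], so that $\lambda_1\le\dots\le\lambda_n$, and we set $\varepsilon=-1$. Its field is

$$\text{OFA:}\quad f_k=\Big[I-X+w_kw_k^TX-w_kw_k^T-\beta\sum_{i<k}w_iw_i^TX\Big]w_k,$$

and its stability conditions are

$$\lambda_r<1,\qquad \beta>\lambda_r/\lambda_1-1.\tag{2.3}$$

In all four cases, $w_i$ estimates $\pm v_i$.

## 3 Asymptotic performance analysis

### 3.1 Assumptions and a short review of two limit theorems

The dimensions and the parameters of the algorithm are fixed. The step size tends to zero along a sequence, and $R$, $W_0$ and $t$ may depend on it. We assume the following.

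- **(H1)** $R\to R^0=\mathrm{Diag}(\lambda^0_1,\dots,\lambda_n^0)$, with all $\lambda_i^0>0$. For OFA, $R^0$ satisfies (2.3).
- **(H2)** Each ratio $\delta_k/\gamma$ has a limit in $[0,\infty]$.
- **(H3)** $W_0$ is within $\eta$ of a matrix with orthonormal columns whose $i$th column is an eigenvector of $R^0$ for $\lambda_i^0$. Here $\eta>0$ is a small constant depending only on $R^0$ and the algorithm.
- **(H4)** $\gamma^2t\to\infty$ and $t\le\exp(\gamma^{-1/10})$.

Assumption (H2) always holds along a subsequence. Assumption (H3) allows any initial basis inside an eigenspace of $R^0$, including one that is a saddle point for $R$.

Two indices belong to the same *cluster* if $\delta_{ij}/\gamma$ stays bounded. The clusters are intervals that partition $\{1,\dots,n\}$.

We use two classical results.

*Martingale central limit theorem* [20, Ch. 3]. Consider an array of vector martingale differences. If the sum of their conditional covariances converges in probability to a constant matrix, and the sum of their fourth moments tends to zero, then their sum converges to the centered Gaussian law with that covariance.

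*Elliptic diffusions* [21, Ch. V]. A diffusion with smooth elliptic generator $L$ on a compact connected manifold has a unique invariant law $\pi$, which has a smooth positive density. For smooth $\varphi$, the function $e^{sL}\varphi$ is smooth and tends uniformly to $\int\varphi\,d\pi$ as $s\to\infty$.

### 3.2 Asymptotic distributions of eigenvector estimators

#### 3.2.1 Local characterization of the field

Write

$$W=Q\begin{pmatrix}I+N\\0\end{pmatrix},\qquad S=\varepsilon Q^TRQ,\qquad Y=\varepsilon Q^Txx^TQ,\tag{3.1}$$

where $Q=(q_1,\dots,q_n)$ is orthogonal and $N$ is upper triangular. The first $r$ columns of $Q$ are the Gram–Schmidt orthonormalization of $W$. The other columns are auxiliary and have no effect on $W$.

One step changes $Q$ into $Qe^\Omega$, with $\Omega$ skew-symmetric. We fix the motion of the auxiliary columns by prescribing $\Omega_{ji}=\gamma Y_{ij}$ for $r<i<j$. By the implicit function theorem, $\Omega$ and $\Delta N$ are smooth functions of $(\gamma,\gamma Y,N)$ near zero. Hence

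$$\Omega=\gamma\omega+\gamma^2\omega'+O\big(\gamma^3(1+|Y|)^3\big),\qquad \Delta N=\gamma h+O\big(\gamma^2(1+|Y|)^2\big),\tag{3.2}$$

where $\omega$ and $h$ are affine in $Y$ and satisfy

$$\omega\binom{I+N}{0}+\binom h0=f\Big(\binom{I+N}{0},\varepsilon Y\Big).$$

At $N=0$, this equation gives

$$\omega_{ji}=g_{ij}Y_{ij},\qquad h_{ij}=b_{ij}Y_{ij}\quad(i<j),\qquad h_{ii}=0.\tag{3.3}$$

The mean field $(\bar\omega,\bar h)$ is obtained by taking $Y=S$. Put $u=(S_{\rm off},N)$. Differentiating the same equation in $N$ at a diagonal $S$ gives

$$\bar\omega_{ji}=g_{ij}S_{ij}+c_{ij}N_{ij}+O(|u|^2),\qquad \bar h_{ij}=b_{ij}S_{ij}-a_{ij}N_{ij}+O(|u|^2),\tag{3.4}$$

with $b_{ii}=0$. The coefficients for $i<j\le r$ are listed below, with $\rho=\beta_i/\beta_j$. In (3.4), they are evaluated with $\varepsilon S_{ii}$ in place of $\lambda_i$.

| | $g_{ij}$ | $b_{ij}$ | $c_{ij}$ | $a_{ij}$ | $a_{ii}$ |
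|---|---|---|---|---|---|
| SGA | $\alpha_i$ | $0$ | $0$ | $\alpha_i\lambda_i+\alpha_j\lambda_j$ | $2\alpha_i\lambda_i$ |
| GHA | $1$ | $1$ | $0$ | $\lambda_j$ | $2\lambda_i$ |
| WSA | $1-\rho$ | $-(1-\rho)^2/\rho$ | $-\rho\lambda_i$ | $\lambda_j+(\rho+\rho^{-1}-1)\lambda_i$ | $2\lambda_i$ |
| OFA | $1$ | $2+\beta$ | $0$ | $(1+\beta)\lambda_i-\lambda_j$ | $2(1-\lambda_i)$ |

For $j>r$ there is no variable $N_{ij}$, and $b_{ij}=c_{ij}=0$. In that case $g_{ij}=1$, except that $g_{ij}=\alpha_i$ for SGA when $i\le r$.

Under (H1), we have $g_{ij}>0$, $a_{ij}>0$ and $b_{ij}c_{ij}\ge0$. Define

$$\tau_{ij}=a_{ij}+g_{ij}\delta_{ij},\qquad \kappa_{ij}=g_{ij}+\frac{b_{ij}c_{ij}}{\tau_{ij}},\tag{3.5}$$

with $\kappa_{ij}=g_{ij}$ for $j>r$. Thus $\kappa_{ij}$ differs from $g_{ij}$ only for WSA with $j\le r$. In that case,

$$\kappa_{ij}=\frac{\beta_j^2-\beta_i^2}{\beta_j^2+\beta_i^2}\qquad\text{when }\lambda_i=\lambda_j.\tag{3.6}$$

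The natural scale of the error in the pair $(i,j)$ is

$$\sigma_{ij}=\sqrt{\frac{\gamma}{\gamma+\delta_{ij}}},$$

as the next theorem shows. Its proof is in Appendix A.

**Theorem 1.** *Assume (H1)–(H4). For small $\gamma$, there is an event $\mathcal G$ of probability at least $1-\exp(-\gamma^{-1/10})$ on which the iterates stay bounded, and (3.1) is defined, up to time $\exp(\gamma^{-1/10})$. For every $p\ge1$ and all $i,j$,*

$$\mathrm E\big[|(Q_t)_{ij}|^p;\mathcal G\big]\le C_p\,\sigma_{ij}^p,\qquad \mathrm E\big[|N_t|^p;\mathcal G\big]\le C_p\,\gamma^{p/2}.$$

In the rest of the main text, laws and expectations are conditional on $\mathcal G$.

#### 3.2.2 The limiting distribution

Let $O_t=(o_1,\dots,o_n)$ be the block diagonal orthogonal matrix whose block on each cluster is the orthogonal polar factor of the corresponding block of $Q_t$. It records the basis that the algorithm has selected inside each cluster. Define the normalized errors

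$$\theta_{ij}=\sqrt{\delta_{ij}/\gamma}\;o_j^Tw_{t,i},\qquad \xi_{ij}=(N_t)_{ij}/\sqrt\gamma.$$

Here $\theta_{ij}$ is defined when $i\le r$ and $j$ lies in a later cluster than $i$, and $\xi_{ij}$ is defined for $i\le j\le r$.

Consider a cluster $\mathcal C$ with first index $i_0$ and limiting eigenvalue $\lambda$. Let $B$ be the diagonal matrix with entries $\lim\varepsilon(\lambda_l-\lambda_{i_0})/\gamma$, for $l\in\mathcal C$. On the orthogonal group of this cluster, define

$$L_{\mathcal C}=\sum_{i<j\text{ in }\mathcal C}\Big[\frac{\lambda^2\kappa_{ij}^2}{2}\,\partial_{ij}^2+\kappa_{ij}\,(O^TBO)_{ij}\,\partial_{ij}\Big].\tag{3.7}$$

Here $\kappa_{ij}$ is evaluated at $R^0$, and $\partial_{ij}$ is the derivative along the curve $s\mapsto O\exp\big(s(v_jv_i^T-v_iv_j^T)\big)$. This operator is elliptic and commutes with changes of column signs. The group modulo column signs is connected, so $L_{\mathcal C}$ has a unique invariant law $\pi_{\mathcal C}$ on it.

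Our main result is proved in Appendix B.

**Theorem 2.** *Assume (H1)–(H4). For each of the SGA, GHA, WSA and OFA algorithms, the triple formed by $O_t$ modulo column signs, $\theta$ and $\xi$ converges in distribution and with all moments. The limit is as follows.*

1. *The blocks of $O$ are independent, have the laws $\pi_{\mathcal C}$, and are independent of $(\theta,\xi)$.*
2. *The vector $(\theta,\xi)$ is centered Gaussian, with $\xi_{ii}=0$. Variables with different index pairs are independent. For $i<j$, the covariance matrix of $(\theta_{ij},\xi_{ij})$ is*

$$\frac{\lambda_i\lambda_j}{2}\begin{pmatrix}\kappa_{ij}&\sqrt{\delta_{ij}}\,g_{ij}b_{ij}/\tau_{ij}\\[2pt] \sqrt{\delta_{ij}}\,g_{ij}b_{ij}/\tau_{ij}&b_{ij}^2/\tau_{ij}\end{pmatrix},\tag{3.8}$$

*evaluated at $R^0$. The row and column of an undefined variable are deleted.*

**Remark.** Suppose that $R$ is fixed and $\lambda_1,\dots,\lambda_{r+1}$ are distinct. After a choice of signs, $o_i=v_i$ for $i\le r$, and $v_i^Tw_j=N_{ij}-v_j^Tw_i$ to first order. In these coordinates, (3.8) solves the two-dimensional Lyapunov equations of [1, (B.25)]. Theorem 2 therefore contains [1, Theorem 2].

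### 3.3 Analysis of the results

Assumptions (H1)–(H4) remain in force. We first find the exact range of the classical formula. Let $\mathrm{MSE}_i=\mathrm E\min_\pm|w_{t,i}\mp v_i|^2$.

**Corollary 1.** *For $i\le r$, $\mathrm{MSE}_i\to0$ if and only if $\min_{j\ne i}\delta_{ij}/\gamma\to\infty$. In that case, whatever the other gaps,*

$$\mathrm{MSE}_i\sim\frac\gamma2\sum_{j>i}\frac{\lambda_i\lambda_j\kappa_{ij}}{\delta_{ij}}+\frac\gamma2\sum_{j<i}\lambda_i\lambda_j\Big(\frac{\kappa_{ji}}{\delta_{ij}}+\frac{b_{ji}(b_{ji}-2g_{ji})}{\tau_{ji}}\Big).\tag{3.9}$$

*Proof.* By Theorem 1, $w_i-o_i\to0$ in mean square. If the cluster of $i$ has several elements, the limit of $o_i$ has a density on a projective space, so $\mathrm{MSE}_i$ has a positive limit.

Otherwise $o_i=\pm v_i$. Put $\sigma=\max_{j\ne i}\sigma_{ij}$, and expand $w_i-o_i$ in the basis $(o_j)$. By (B.4), up to $o(\sigma)$ in mean square, its coordinates are $\sigma_{ij}\theta_{ij}$ for $j>i$, zero for $j=i$, and $\sqrt\gamma\,\xi_{ji}-\sigma_{ij}\theta_{ji}$ for $j<i$. Now apply (3.8), noting that the right side of (3.9) is of exact order $\sigma^2$. ∎

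Second, the errors inside a cluster can often be computed in closed form. If $B=0$, as for an exactly repeated eigenvalue, then $\pi_{\mathcal C}$ is uniform for all four algorithms. For general $B$, renumber the indices of the cluster $1,\dots,m$, and put

$$Z_p(D)=\int e^{\mathrm{Tr}(DP)}\,dP={}_1F_1(p/2;m/2;D).$$

Here $dP$ is the uniform law on projection matrices of rank $p$, and $Z_p$ is the normalizing constant of the matrix Bingham law [22].

**Corollary 2.** *If $\kappa_{ij}=\kappa$ for all $i\le p<j$ in a cluster, then the projection matrix onto $o_1,\dots,o_p$ has the limiting density $e^{\mathrm{Tr}(DP)}/Z_p(D)$, where $D=B/(\kappa\lambda^2)$. For GHA, OFA and equal-gain SGA this holds for every $p$, with $\kappa=1$, and every estimated vector $w_p$ of the cluster satisfies*

$$\mathrm E\,(v_l^Tw_p)^2\longrightarrow\frac{\partial}{\partial D_{ll}}\log\frac{Z_p(D)}{Z_{p-1}(D)},\qquad l=1,\dots,m.\tag{3.10}$$

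*Proof.* A function of this projection matrix $P$ is annihilated by $\partial_{ij}$ unless $i\le p<j$. For such pairs, $\partial_{ij}\mathrm{Tr}(BP)=2(O^TBO)_{ij}$. On functions of $P$, (3.7) therefore equals

$$\frac{\lambda^2\kappa^2}{2}\sum_{i\le p<j}e^{-\mathrm{Tr}(DP)}\,\partial_{ij}\,e^{\mathrm{Tr}(DP)}\,\partial_{ij}.$$

This is a weighted Laplacian on the Grassmann manifold, and its invariant law is the stated one. Formula (3.10) follows because $o_po_p^T$ is the difference of two consecutive projection matrices. ∎

The first assertion also covers every cluster of size two, and the cut at the last estimated vector for WSA.

Finally, we consider the deviation from orthonormality and the projection matrix estimator. Put $d=\sum_{i<j\le r}\lambda_i\lambda_jb_{ij}^2/\tau_{ij}$.

**Corollary 3.** *With no condition on the gaps, $\mathrm E|W_t^TW_t-I|^2=\gamma d+o(\gamma)$. If $\delta_r/\gamma\to\infty$, then*

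$$\mathrm E|W_tW_t^T-P_r|^2\sim\gamma\Big(d+\sum_{i\le r<j}\frac{g_{ij}\lambda_i\lambda_j}{\delta_{ij}}\Big).$$

*Proof.* The first claim follows from $W^TW-I=N+N^T+N^TN$. For the second, let $Q_r=(q_1,\dots,q_r)$ and write

$$WW^T-P_r=(Q_rQ_r^T-P_r)+Q_r(N+N^T+NN^T)Q_r^T.$$

The first term has squared norm $2\sum_{i\le r<j}(o_j^Tq_i)^2$. Its inner product with the second is at most $C|N|$ times this quantity. Theorems 1 and 2 give the result. ∎

## 4 Examples

First, take a cluster formed by $\lambda_1$ and $\lambda_2$, with limit $\lambda$. Put $\kappa=\kappa_{12}$ and $x=\lim\delta_1/(2\gamma\kappa\lambda^2)$. By Corollary 2, the angle $\phi$ from $v_1$ to $w_1$, taken modulo $\pi$, has a limiting density proportional to $e^{x\cos2\phi}$. Hence

$$\mathrm E\sin^2\phi\longrightarrow\frac12\Big(1-\frac{I_1(x)}{I_0(x)}\Big),\tag{4.1}$$

where $I_0$ and $I_1$ are modified Bessel functions. The Gaussian formula predicts $1/(4x)$.

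| $x$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Limit (4.1) | 0.475 | 0.379 | 0.277 | 0.151 | 0.0533 | 0.0257 |
| $1/(4x)$ | 2.5 | 0.5 | 0.25 | 0.125 | 0.05 | 0.025 |

By (3.6) and (3.7), WSA with step size $\gamma$ treats this pair as GHA does with step size $\kappa\gamma$.

Second, for WSA with $r\ge2$, the constant $d$ of Corollary 3 is positive. Its mean square deviation from orthonormality is thus of order $\gamma$, and not of the order $\gamma^2$ inferred from simulations in [1]. For $r=2$, $\lambda_1=1.75$, $\lambda_2=1.5$ and $\rho=0.9$, one finds $d\approx10^{-4}$. This small value may explain the observation.

## 5 Conclusion

We have obtained the limiting distribution of the SGA, GHA, WSA and OFA estimators for every way in which the eigenvalues can merge. The classical covariance formulas remain valid as long as the relevant gaps are much larger than the step size. At or below that scale, they are replaced by the invariant law of (3.7).

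The analysis is restricted to independent Gaussian data, fixed dimension and a local start, and it gives no rate of convergence. For WSA and unequal-gain SGA, the law in a cluster of three or more eigenvalues is characterized by (3.7), but we have no general closed form for it.

## A Proof of Theorem 1

### A.1 Preliminaries

Two indices belong to the same *group* if $\lambda_i^0=\lambda_j^0$. Each group is a union of clusters. Let $\mathcal E$ be the set of pairs $(Q,0)$ with $Q$ block diagonal over the groups. We work in a small fixed neighborhood $\mathcal N$ of $\mathcal E$. There $S$ is close to $\varepsilon R^0$, so $u$ is small. By (H3), the auxiliary columns can be chosen so that the initial state is within $C\eta$ of $\mathcal E$.

We replace $x_t$ by zero whenever $|x_t|^2>\gamma^{-1/5}$, so that (3.2) always applies. The probability that this happens before time $\exp(\gamma^{-1/10})$ is at most $\exp(-c\gamma^{-1/5})$. The replacement changes each moment of $x_t$ by less than any power of $\gamma$, and we absorb this in the remainders.

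A dot denotes the derivative along the mean field

$$\dot Q=Q\bar\omega,\qquad \dot N=\bar h.$$

For any fixed symmetric $D$, the derivative of $Q^TDQ$ is the commutator $[Q^TDQ,\bar\omega]$. If $F$ has a Lipschitz gradient, then $\mathrm E_t\Delta F=\gamma\dot F+O(\gamma^2)$.

**Removing $c_{ij}$ inside groups.** This step is needed only for WSA. Replace $Q$ by $Qe^\Psi$, where $\Psi$ is skew-symmetric, $\Psi_{ji}=p_{ij}N_{ij}$ for $i<j\le r$ in the same group, and the other entries below the diagonal vanish. Here $p_{ij}$ is a smooth function of $(S_{ii},S_{jj})$.

Drop the indices. To first order in $u$, this change adds $p\bar h_{ij}$ to $\bar\omega_{ji}$ and subtracts $(S_{ii}-S_{jj})pN_{ij}$ from $S_{ij}$. The new coefficients $g$, $c$ and $a$ are therefore

$$g+pb,\qquad c-pa+p(g+pb)(S_{ii}-S_{jj}),\qquad a-pb(S_{ii}-S_{jj}).$$

Since $S_{ii}-S_{jj}$ is small, the implicit function theorem gives a $p$ near $c/a$ for which the second expression vanishes. At $S=\varepsilon R^0$, the new $g_{ij}$ equals $\kappa_{ij}$ and $a_{ij}$ is unchanged.

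We use the new variables and coefficients in both Appendices. The one-step map now also depends smoothly on $S$. Equations (3.2)–(3.4) still hold, with $g_{ij},a_{ij}\ge c$ and with $c_{ij}=0$ inside each group. The two versions of $Q$ differ by $O(|N|)$, so it suffices to prove Theorem 1 for the new one.

**Sign symmetry.** Let $u^k=(S^k,N^k)$ collect the entries of $u$ with $i\le k<j$. By (2.2), changing the signs of the first $k$ columns reverses $u^k$ and the corresponding components of the mean field, and fixes the rest of $(S,N)$. Those components thus vanish when $u^k=0$. Consequently, for $i\le k<j$, the remainders in (3.4) are $O(|u||u^k|)$. On $\mathcal N$ we obtain

$$(|N|^2)^{\textstyle\cdot}\le-c|N|^2+C|S_{\rm off}|^2,\qquad (|N^k|^2)^{\textstyle\cdot}\le-c|N^k|^2+C|S^k|^2.\tag{A.1}$$

**Distances to the invariant subspaces.** Put $\Pi^k=Q^TP_kQ$ and

$$y_k=\tfrac12|\Pi^k-P_k|^2=\sum_{i\le k<j}Q_{ji}^2=\sum_{i\le k<j}Q_{ij}^2.$$

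For any bounded diagonal matrix $D$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|(Q^TDQ)_{ij}|&\le C\sqrt{y_k}&&\text{if }i\le k<j,\\ |(\Pi^k-P_k)_{ij}|&\le y_k&&\text{if }i,j\le k\text{ or }i,j>k.\end{aligned}\tag{A.2}$$

The letter $\zeta$ denotes nonnegative adapted variables whose moments are all bounded, uniformly over the times considered.

**Lemma 1.** *Let $F\ge0$ be a bounded function of the state such that $\sqrt F$ and $\nabla F$ are Lipschitz, uniformly in $\gamma$. Suppose that $\gamma\le\delta\le C$, and that $\dot F\le-c\delta F+\gamma\zeta$ in some region. Let $\mathcal A$ be the event that the state stays in this region during the $\lceil\gamma^{-2}\rceil$ steps before $t$. Then $\mathrm E[F_t^p;\mathcal A]\le C_p(\gamma/\delta)^p$.*

*Proof.* We have $|\Delta F|\le C(\gamma\sqrt F+\gamma^2)(1+|x_t|)^4$. For $p\ge2$, Taylor's formula and then Young's inequality give, in the region,

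$$\begin{aligned}\mathrm E_t\Delta(F^p)&\le-c\gamma\delta F^p+C_p\big(\gamma^2(1+\zeta)F^{p-1}+\gamma^{2p}\big)\\&\le-\tfrac c2\gamma\delta F^p+C_p\gamma\delta\,(\gamma/\delta)^p(1+\zeta)^p.\end{aligned}$$

Multiply by the indicator of not having left the region, take expectations and iterate. The initial value contributes at most $C_pe^{-c\delta/2\gamma}\le C_p'(\gamma/\delta)^p$. ∎

### A.2 Gaps between groups, and boundedness

Let $u^\times$ collect the entries of $u$ whose indices lie in different groups. By sign symmetry, its mean field vanishes when $u^\times=0$. At $(S,N)=(\varepsilon R^0,0)$, the derivative of this field in $u^\times$ is block diagonal. The block acting on $(S_{ij},N_{ij})$ is

$$\begin{pmatrix}-g_{ij}\delta_{ij}&-c_{ij}\delta_{ij}\\ b_{ij}&-a_{ij}\end{pmatrix},$$

or the scalar $-g_{ij}\delta_{ij}$ if $j>r$. Each two-dimensional block has negative trace and positive determinant. Hence there is a positive definite quadratic form $F^\times$ in $u^\times$ with $\dot F^\times\le-cF^\times$ on $\mathcal N$.

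If $k$ separates two groups, split the identity $\varepsilon RQ=QS$ into blocks at $k$. This gives $\varepsilon R_{22}Q_{21}-Q_{21}S_{11}=Q_{22}S_{21}$. The spectra of $\varepsilon R_{22}$ and $S_{11}$ are separated, so $y_k\le CF^\times$.

It follows that $|S_{\rm off}|^2\le CF^\times+o(1)$. For a large constant $K$, the function $F=KF^\times+|N|^2$ is comparable to the squared distance to $\mathcal E$, and (A.1) gives $\dot F\le-cF+o(1)$.

Choose $\eta$ so small that leaving $\mathcal N$ requires $F$ to cross a fixed interval of positive values. In that interval, $\mathrm E_t\Delta F\le-c\gamma$ and $|\Delta F|\le C\gamma^{4/5}$. By Azuma's inequality, a crossing that starts at a given time and takes $m$ steps has probability at most

$$\exp\Big(-c\,\frac{(1+\gamma m)^2}{m\gamma^{8/5}}\Big)\le\exp(-c\gamma^{-3/5}).$$

Let $\mathcal G$ be the event that neither an exit nor a truncation occurs up to time $\exp(\gamma^{-1/10})$. A union bound gives the stated probability for $\mathcal G$.

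From now on the process is stopped at its exit from $\mathcal N$. Each estimate below involves $O(\gamma^{-2})$ steps and variables bounded by powers of $1/\gamma$. Stopping, or conditioning on $\mathcal G$, therefore changes it by less than any power of $\gamma$, and we omit the indicators.

Lemma 1, applied to $F^\times$, shows that after $\gamma^{-2}$ steps

$$\delta_ky_k\le\gamma\zeta\tag{A.3}$$

for every $k$ that separates two groups.

### A.3 Induction on the gaps

We prove (A.3) for all $k$, taking the gaps in decreasing order. Each stage uses $O(\gamma^{-2})$ further steps. It is enough to obtain the bound along a subsequence of any given subsequence. We may therefore assume that the order of the gaps is fixed and that their ratios converge.

Let $\mathcal K$ be the set of indices already treated, and put $z=\sum_{k\in\mathcal K}\delta_ky_k\le\gamma\zeta$. Let $\delta_*=\delta_{k_*}$ be the largest remaining gap, so that $\delta_*\to0$. If $\delta_*=O(\gamma)$, there is nothing to prove. Otherwise $\nu=\gamma/\delta_*\to0$. Define

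$$A=\sum_k\min(1,\delta_k/\delta_*)P_k,\qquad \hat A=Q^TAQ.$$

Then $A$ converges to a matrix $A^0$, and

$$S=\varepsilon\lambda_nI+\delta_*\hat A+\sum_{k\in\mathcal K}(\delta_k-\delta_*)\Pi^k.$$

The indices in $\mathcal K$ cut $\{1,\dots,n\}$ into *segments*, each contained in a group. Let $G$ be the sum of $\hat A_{ij}^2$ over pairs $i<j$ in a common segment.

**Step 1: the larger gaps act as a small perturbation.** If $i\ne j$ lie in one segment, (A.2) gives $S_{ij}=\delta_*\hat A_{ij}+O(z)$. If they lie in different segments, let $\delta'$ be the largest gap of $\mathcal K$ between these segments. Then (A.2) gives

$$|\hat A_{ij}|+|\Pi^{k_*}_{ij}|\le C\sqrt{z/\delta'},\qquad |S_{ij}|\le C\big(\sqrt{\delta'z}+z\big).\tag{A.4}$$

In particular,

$$|\hat A_{\rm off}|^2\le2G+Cz/\delta_*,\qquad |S_{\rm off}|^2\le C(z+\delta_*^2G).\tag{A.5}$$

Now let $i,j$ lie in one segment, and consider the terms of $[\hat A,\bar\omega]_{ij}$ whose summation index lies in another segment. Both factors of such a term involve the same $\delta'$. Also, a coefficient $c_{lj}$ can be nonzero only if $\delta'\ge c$. By (3.4) and (A.4), these terms are $O(z+|u|^2)$.

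Put $e=z+|N|^2+\delta_*^2G$. For $i<j$ in one segment, we obtain

$$\dot{\hat A}_{ij}=\delta_*g_{ij}(\hat A_{jj}-\hat A_{ii})\hat A_{ij}+O(\delta_*G+e),\qquad \dot{\hat A}_{ii}=O(\delta_*G+e),\tag{A.6}$$

the second estimate being valid for every $i$.

Define $U=\sum_k\sum_{i\le k}(A_{ii}-\hat A_{ii})$. The same estimates give

$$\dot U=-2\sum_{i<j}(j-i)\hat A_{ij}\bar\omega_{ji}\le-c\delta_*G+Ce.\tag{A.7}$$

Expanding $A$ in the $P_k$ shows that $U\ge\sum_k\min(1,\delta_k/\delta_*)y_k$. Hence $y_{k_*}+|\hat A-A|^2\le CU$.

We also need a first bound on $N$. For a large constant $C'$, (A.1) and (A.5) show that $F=(|N|-C'\delta_*)_+^2$ satisfies $\dot F\le-cF+Cz$. By Lemma 1, after $\gamma^{-2}$ further steps,

$$|u|^2+e\le C\delta_*^2+\gamma\zeta.\tag{A.8}$$

For $A=A^0$, the function $U$ takes only finitely many values on the set where $\hat A$ is diagonal. Choose a small $\eta_1>0$ such that none of them lies in $(0,2\eta_1]$. By compactness, for small $\gamma$,

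$$|\hat A_{\rm off}|^2\ge c\quad\text{whenever}\quad\eta_1\le U\le2\eta_1.\tag{A.9}$$

**Step 2: escape from the saddle points.** Put $c_1=\eta_1/(2n^2)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[c_1,\infty)$. Let $\psi(s)=(\sqrt\nu+s^2)^{1/2}$, and define

$$H=U+K|N|^2-\eta_2\sum\chi(\hat A_{jj}-\hat A_{ii})\,\psi(\hat A_{ij}),$$

where the sum is over pairs $i<j$ in a common segment. The function $H$ and its gradient are bounded independently of $\nu$.

The leading term in (A.6) makes a nonpositive contribution to $\dot H$. Take $\eta_2$ small and then $K$ large. Since $\delta_*\to0$, (A.1) and (A.5)–(A.7) give $\dot H\le-c\delta_*G+Cz$.

The only unbounded second derivatives of $H$ are those containing $\psi''\ge0$. Its third derivatives are $O(\nu^{-1/2})$, and $\gamma^3\nu^{-1/2}=o(\gamma^2)$. Taylor's formula thus gives

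$$\mathrm E_t\Delta H\le-c\gamma\delta_*G+C\gamma z+C\gamma^2-\frac{\eta_2}{2}\sum\chi(\hat A_{jj}-\hat A_{ii})\,\psi''(\hat A_{ij})\,\mathrm E_t(\Delta\hat A_{ij})^2.$$

We claim that, when $U\ge\eta_1$,

$$\mathrm E_t\Delta H\le-c\gamma^2\nu^{-1/4}+C\gamma z+C\gamma^2.\tag{A.10}$$

There are three cases, where $c_2$ is a small constant.

- If $z\ge c_2\delta_*$, then $\gamma z\ge c_2\gamma^2/\nu$, and it suffices to increase $C$.
- If $|\hat A_{\rm off}|\ge\nu^{1/4}$, then (A.5) gives $\gamma\delta_*G\ge\frac12\gamma^2\nu^{-1/2}-C\gamma z$.
- Otherwise, the sorted diagonal of $\hat A$ is within $\nu^{1/4}$ of the diagonal of $A$, by Weyl's inequality. Since $U\ge\eta_1$, there are $i<j$ with $\hat A_{jj}-\hat A_{ii}\ge c_1$. They lie in one segment, because $i\le k<j$ with $k\in\mathcal K$ would give $\hat A_{ii}-\hat A_{jj}\ge1-Cy_k>0$. For this pair, $\chi=1$ and $\psi''\ge c\nu^{-1/4}$. Moreover, $\Delta\hat A_{ij}=(\hat A_{jj}-\hat A_{ii})\Omega_{ji}+O(\nu^{1/4}|\Omega|+|\Omega|^2)$, and $\mathrm E_t\Omega_{ji}^2\ge c\gamma^2$ on $\mathcal N$ by (3.3). Thus $\mathrm E_t(\Delta\hat A_{ij})^2\ge c\gamma^2$.

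This proves (A.10).

Suppose that $U\ge\eta_1$ throughout a window of $\lceil\gamma^{-2}\rceil$ steps, and sum (A.10). Then $c\nu^{-1/4}$ is at most a constant, plus a multiple of the time average of $z/\gamma$, plus the martingale part of $H$. All these have bounded moments, the last by Burkholder's inequality. By Markov's inequality, $U$ falls below $\eta_1$ during the window, except with probability $O(\nu^p)$ for every $p$.

**Step 3: no return.** When $\eta_1\le U\le2\eta_1$, (A.5) and (A.7)–(A.9) give

$$\mathrm E_t\Delta U\le-c\gamma\delta_*+\gamma^2\zeta.$$

Divide a window of $2\lceil\gamma^{-2}\rceil$ steps into $O(1/\nu)$ pieces of length at most $\ell=\lceil1/(\gamma\delta_*)\rceil$. On each piece, the sum of the terms $\gamma^2\zeta$ and the oscillation of the martingale part of $U$ are $O(\sqrt\nu)$ in every $L^p$. Except with probability $O(\nu^p)$ for every $p$, all of them are at most $\nu^{1/4}$.

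On that event, during a stay of $s\ell$ steps in $[\eta_1,2\eta_1]$, $U$ increases by at most $-cs+C(s+2)\nu^{1/4}\le C'\nu^{1/4}$. Single increments also tend to zero, so $U$ cannot cross this interval upward.

Together with Step 2, this shows that $U\le2\eta_1$ during the last $\lceil\gamma^{-2}\rceil$ steps before $t$, except with probability $O(\nu^p)$.

**Step 4: contraction.** Write $k=k_*$ and $\Pi=\Pi^k$, and suppose that $U\le2\eta_1$. Then

$$\dot y_k=-2\sum_{i\le k<j}\Pi_{ij}\bar\omega_{ji},\qquad \sum_{i\le k<j}\Pi_{ij}^2\ge y_k/2.$$

The inequality holds because the sum and $y_k$ equal $\sum\sin^2\phi\cos^2\phi$ and $\sum\sin^2\phi$, over principal angles $\phi$ that are small.

Since $\hat A$ and $\Pi$ commute, for $i\le k<j$ we have

$$\hat A_{ij}=(\hat A_{ii}-\hat A_{jj})\Pi_{ij}+O\big(|\hat A_{\rm off}|\sqrt{y_k}\big),\qquad \hat A_{ii}-\hat A_{jj}\ge\tfrac12.$$

Insert (3.4) into $\dot y_k$. Use the last display for pairs in one segment, and (A.4) for the other pairs. If $\eta_1$ is small enough, this gives

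$$\dot y_k\le-c\delta_*y_k+C\big(z+|N^k|^2+\sqrt{y_k}\,|u||u^k|\big).$$

Now $\sqrt{y_k}\,|u||u^k|\le y_k|u|^2+|u^k|^2$ and $|S^k|^2\le C(z+\delta_*^2y_k)$. By (A.1) and (A.8), for large $K$ the function $F=y_k+K|N^k|^2$ satisfies $\dot F\le-c\delta_*F+\gamma\zeta$.

Lemma 1 and Step 3 yield $\mathrm Ey_k^p\le C_p\nu^p$. This is (A.3) for $k_*$, and the induction is complete.

For $i\ne j$, let $\delta_k$ be the largest gap between $i$ and $j$. Then $\delta_k\ge\delta_{ij}/n$ and $Q_{ij}^2\le\min(1,y_k)$, which gives the bound on $Q_{ij}$. Also $|S_{\rm off}|^2\le C\sum_k\delta_k^2y_k\le\gamma\zeta$. So (A.1) and Lemma 1 give the bound on $N$. Both bounds are uniform over $C\gamma^{-2}\le t\le\exp(\gamma^{-1/10})$. ∎

## B Proof of Theorem 2

In this Appendix, $O(\cdot)$ and $o(\cdot)$ for random variables are meant in every $L^p$, uniformly over the times considered. We write $i\approx j$ when $i$ and $j$ lie in the same cluster.

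### B.1 Orders of magnitude

The scales satisfy

$$\sigma_{li}^{-1}\le\sigma_{lj}^{-1}+\sigma_{ij}^{-1}.\tag{B.1}$$

Hence $\sigma_{li}$ and $\sigma_{lj}$ are comparable if $i\approx j$. If $i\not\approx j$ and $l\not\approx j$, then

$$\sigma_{lj}/\sigma_{li}\le1+\sigma_{lj}/\sigma_{ij}=o(1/\sigma_{ij}).\tag{B.2}$$

For $i\ne j$, we have $S_{ij}=\varepsilon\sum_l(\lambda_l-\lambda_i)Q_{li}Q_{lj}$ and $\delta_{li}\sigma_{li}\le\gamma/\sigma_{li}$. Theorem 1, (B.1) and (3.4) therefore give

$$S_{ij},\ \bar\omega_{ij}=O(\gamma/\sigma_{ij}),\qquad S_{ii}=\varepsilon\lambda_i+O(\gamma),\qquad u=O(\sqrt\gamma).\tag{B.3}$$

For $i\approx j$, it follows that $\mathrm E_t\Delta Q_{ji}=\gamma\sum_lQ_{jl}\bar\omega_{li}+O(\gamma^2)=O(\gamma^2)$, while $\Delta Q_{ji}=O(\gamma)$. The diagonal blocks of $Q$, and hence $O$, thus change by $o(1)$ over any $o(\gamma^{-2})$ steps.

Let $\bar O$ be the value of $O$ at the current time, or $o(\gamma^{-2})$ steps earlier. Put $\bar Q=\bar O^TQ$. Its entries are $O(\sigma_{ij})$ and its diagonal blocks are $I+o(1)$. Also $\bar O^TR\bar O=R+O(\gamma)$. For $i<j$ with $i\not\approx j$, (B.1), (B.2) and the orthogonality of $\bar Q$ give

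$$\begin{aligned}
S_{ij}&=-\delta_{ij}\bar Q_{ji}+o(\gamma/\sigma_{ij}),&\qquad \bar Q_{ij}&=-\bar Q_{ji}+o(\sigma_{ij}),\\
o_j^Tw_i&=\bar Q_{ji}+o(\sigma_{ij}),& o_i^Tw_j&=N_{ij}-\bar Q_{ji}+o(\sigma_{ij}).
\end{aligned}\tag{B.4}$$

The last two relations apply when the column of $W$ exists.

The change of variables in A.1 does not affect these relations. It changes $O$ by $o(1)$. It changes $Q_{ji}$ by $O(\sqrt\gamma)=o(\sigma_{ij})$ inside a group, and by $O(\gamma)$ between groups. We may thus take $\theta_{ij}=\bar Q_{ji}/\sigma_{ij}$, and we use this definition for $i>r$ as well.

### B.2 The Gaussian part

Choose $m$ such that $\gamma^2m\to0$, $\gamma m\to\infty$, and $\gamma\delta_{ij}m\to\infty$ whenever $i\not\approx j$. Work on the window $[t-m,t]$, with $\bar O=O_{t-m}$, and put $M_{ij}=Y_{ij}-S_{ij}$. Equations (3.2)–(3.4) and (B.2)–(B.4) give, for $i<j$,

$$\begin{aligned}
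\Delta\bar Q_{ji}&=\gamma\big(-g_{ij}\delta_{ij}\bar Q_{ji}+c_{ij}N_{ij}+g_{ij}M_{ij}\big)+\text{error}\qquad(i\not\approx j),\\
\Delta N_{ij}&=\gamma\big(b_{ij}S_{ij}-a_{ij}N_{ij}+b_{ij}M_{ij}\big)+\text{error}.
\end{aligned}\tag{B.5}$$

Here $g,b,c,a$ take their limiting values. The errors have conditional means $o(\gamma^2/\sigma_{ij})$ and $o(\gamma^{3/2})$ respectively, and martingale parts $o(\gamma)$. The second equation also holds for $i=j$, with $b_{ii}=0$.

In the second equation, $S_{ij}=-\delta_{ij}\bar Q_{ji}+o(\sqrt\gamma)$ between groups, and $S_{ij}=o(\sqrt\gamma)$ inside a group. Between groups, (B.5) is thus a stable linear system that contracts at a rate of order $\gamma$. Inside a group, it consists of scalar equations that contract at the rates $\gamma\kappa_{ij}\delta_{ij}$ and $\gamma a_{ij}$.

Solve these linear recursions. In $\bar Q_{ji}$, the means of the errors contribute $o(\gamma^2/\sigma_{ij})/(\gamma\delta_{ij})=o(\sigma_{ij})$. By Burkholder's inequality, their martingale parts contribute $o(\gamma)/\sqrt{\gamma\delta_{ij}}=o(\sigma_{ij})$. The corresponding contributions to $N_{ij}$ are $o(\sqrt\gamma)$. The initial values are negligible, by Theorem 1 and the choice of $m$.

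It follows that $\xi_{ii}=o(1)$. Up to $o(1)$, each other variable $\theta_{ij}$ or $\xi_{ij}$ is a weighted sum of the $M_{ij}$ over the window. The weights are deterministic, their maximum tends to zero, and the sum of their squares is bounded.

By the Gaussian fourth moment formula, the conditional covariance of $M_{ij}$ and $M_{kl}$ is $S_{ik}S_{jl}+S_{il}S_{jk}$. For $i<j$ and $k<l$, this tends to $\lambda_i^0\lambda_j^0$ if the pairs coincide, and to zero otherwise. The martingale central limit theorem gives a joint Gaussian limit in which different pairs are independent.

The same argument applies after reweighting the probability by any bounded density that depends only on $O_{t-m}$. Since $O_t=O_{t-m}+o(1)$, the vector $(\theta,\xi)$ is asymptotically independent of $O_t$.

It remains to compute the covariance. Drop the indices and put $v=\lambda_i^0\lambda_j^0$. Between groups, the limiting covariance $\Sigma$ of $(\bar Q_{ji},N_{ij})/\sqrt\gamma$ solves the Lyapunov equation of (B.5):

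$$\begin{aligned}
2g\delta\Sigma_{11}-2c\Sigma_{12}&=g^2v,\\
2b\delta\Sigma_{12}+2a\Sigma_{22}&=b^2v,\\
b\delta\Sigma_{11}+\tau\Sigma_{12}-c\Sigma_{22}&=gbv.
\end{aligned}$$

Substitution shows that its solution is

$$\delta\Sigma_{11}=\frac{\kappa v}2,\qquad \Sigma_{12}=\frac{gbv}{2\tau},\qquad \Sigma_{22}=\frac{b^2v}{2\tau},$$

which is (3.8). Inside a group, summing geometric series gives the variances $\kappa v/2$ and $b^2v/(2a)$, and a covariance $O(\sqrt{\delta_{ij}})\to0$. This is (3.8) at $\delta_{ij}=0$.

### B.3 The bases inside the clusters

Now take $\bar O$ to be the current value of $O$. A subscript $\rm b$ denotes the block diagonal part over the clusters. Write $\bar Q=T+\Xi$, where $T=\bar Q_{\rm b}$ is symmetric.

When $\bar Q$ is near $I$, one step changes $O$ into $Oe^\Gamma$, with $\Gamma$ skew-symmetric and block diagonal. Differentiating the polar decomposition gives, to first order in $\Omega$,

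$$(\Gamma-\Omega_{\rm b})T+T(\Gamma-\Omega_{\rm b})=(\Xi\Omega)_{\rm b}-(\Xi\Omega)_{\rm b}^T.$$

The second-order term of $\Gamma$ vanishes at $\bar Q=I$, because $(e^\Omega)_{\rm b}-e^{\Omega_{\rm b}}$ is symmetric to second order.

By (B.3), $\mathrm E_t(\Xi\Omega)_{\rm b}=O(\gamma^2)$. Next, $\mathrm E_t\omega'=o(1)$: at $u=0$ this skew-symmetric matrix commutes with all sign matrices, so it vanishes. For $i<j$ with $i\approx j$, we obtain

$$\mathrm E_t\Gamma_{ji}=\gamma\bar\omega_{ji}+\frac\gamma2\sum_{l\not\approx i}\big(\bar Q_{jl}\bar\omega_{li}-\bar Q_{il}\bar\omega_{lj}\big)+o(\gamma^2).$$

Here $\bar\omega_{ji}$ equals $\kappa_{ij}S_{ij}$, plus a quadratic form in $u$, plus $o(\gamma)$. The quadratic form changes sign with the $i$th column. Each of its monomials is therefore a product of entries with two different index pairs. Furthermore,

$$S_{ij}=\gamma(O^TBO)_{ij}+\varepsilon\sum_{l\not\approx i}(\lambda_l-\lambda_i)\bar Q_{li}\bar Q_{lj}+o(\gamma).$$

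Using (B.4), we conclude that

$$\mathrm E_t\Gamma_{ji}=\gamma^2\big[\kappa_{ij}(O^TBO)_{ij}+\Phi_{ij}\big]+o(\gamma^2).\tag{B.6}$$

The term $\Phi_{ij}$ is a linear combination, with bounded deterministic coefficients, of products of two components of $(\theta,\xi)$ with different index pairs.

By B.2, two such components are asymptotically centered, independent of each other, and independent of $O$. Theorem 1 gives uniform integrability. Hence, for every continuous $F$,

$$\mathrm E[F(O)\Phi_{ij}]\to0.\tag{B.7}$$

This is uniform over the times considered, because B.2 applies to every admissible sequence of times.

Finally, (3.3) gives

$$\mathrm E_t\Gamma_{ji}^2=\gamma^2\kappa_{ij}^2\lambda_i^0\lambda_j^0+o(\gamma^2).$$

The conditional products for different pairs are $o(\gamma^2)$, and the third moments are $O(\gamma^3)$.

Let $L=\sum_{\mathcal C}L_{\mathcal C}$, and let $\varphi$ be a smooth function of $O$. Multiply $\varphi(O)$ by a smooth cutoff in $Q_{\rm b}$ that equals one near the orthogonal matrices. This gives a globally smooth function $\tilde\varphi$ of $Q_{\rm b}$.

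By B.1, $\mathrm E_t\Delta\tilde\varphi=O(\gamma^2)$. The event that $\bar Q$ is not near $I$ has vanishing probability, so it contributes $o(\gamma^2)$ to $\mathrm E\Delta\tilde\varphi$, by Hölder's inequality. Taylor's formula, (B.6) and (B.7) now give

$$\mathrm E\,\Delta\tilde\varphi=\gamma^2\,\mathrm E\,(L\varphi)(O)+o(\gamma^2),\tag{B.8}$$

uniformly for $\varphi$ in a compact subset of $C^3$.

Fix $s>0$ and a smooth $\varphi$ that is invariant under changes of column signs. Apply (B.8) at the time $t-k$ to the function $e^{\gamma^2(k-1)L}\varphi$, and sum over $1\le k\le s\gamma^{-2}$. The sum telescopes, giving

$$\mathrm E\,\varphi(O_t)-\mathrm E\,(e^{sL}\varphi)(O_{t-\lfloor s\gamma^{-2}\rfloor})\to0.$$

By (H4), $s$ may be taken arbitrarily large. As $s\to\infty$, $e^{sL}\varphi$ tends uniformly to the integral of $\varphi$ under the product of the laws $\pi_{\mathcal C}$. This product is therefore the limiting law of $O_t$ modulo column signs.

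Together with B.2, this proves the joint convergence in distribution. Theorem 1 gives the convergence of all moments. ∎
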